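\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}
\newcommand{\nn}{\mathbf n}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{open}{Open Problem}[section]

\title[The Gear--Grimshaw system with two or three controls]{Local Exact Controllability of the Gear--Grimshaw System with Two or Three Boundary Controls}
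\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35Q53, 93B05. Secondary: 93B07, 12H05}
\keywords{Gear--Grimshaw system, exact boundary controllability, critical lengths, Ax--Schanuel theorem}

\begin{document}

\begin{abstract}
We consider the Gear--Grimshaw system of two Korteweg--de Vries equations on $(0,L)$, with nonzero dispersive coupling and positive definite dispersion matrix. The unknowns are prescribed at $x=0$, and their first and second derivatives at $x=L$. We prove that any two of the four inputs at $x=L$ give local exact controllability in $L^2$, in any time, for all $L$ outside a discrete set. This set is empty for almost all values of the coefficients, but not for all. We also find four configurations of three inputs which work for every length, with no exceptional coefficients. With fewer than two inputs at $x=L$, local exact controllability always fails. The proofs use an estimate between boundary traces of the adjoint system, flux identities for its eigenfunctions, and the Ax--Schanuel theorem.
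\end{abstract}
\maketitle

\section{Introduction}

Gear and Grimshaw \cite{GG} modelled the strong interaction of two long internal waves in a stratified fluid by the following pair of Korteweg--de Vries (KdV) equations:
\begin{equation}\label{kdv}
\begin{cases}
u_t+uu_x+u_{xxx}+av_{xxx}+a_1vv_x+a_2(uv)_x=0,\\
cv_t+rv_x+vv_x+abu_{xxx}+v_{xxx}+a_2buu_x+a_1b(uv)_x=0,\\
u(0,x)=u_0(x),\quad v(0,x)=v_0(x).
\end{cases}
\end{equation}
The unknowns and the coefficients are real. We pose \eqref{kdv} for $0<x<L$, with boundary conditions of the type introduced by Colin and Ghidaglia \cite{CG}:
\begin{equation}\label{inputs}
\begin{cases}
u(t,0)=h_0(t),\quad u_x(t,L)=h_1(t),\quad u_{xx}(t,L)=h_2(t),\\
v(t,0)=g_0(t),\quad v_x(t,L)=g_1(t),\quad v_{xx}(t,L)=g_2(t),
\end{cases}
\end{equation}
where $h_j,g_j\in H^{\frac{1-j}{3}}(0,T)$. A \emph{configuration} is a subset $J$ of $\{h_0,h_1,h_2,g_0,g_1,g_2\}$. The inputs in $J$ are the controls, and the others are set to zero. We call $h_1,h_2,g_1,g_2$ the \emph{right controls}. This paper is about the following question.

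\medskip
\emph{How many of the six inputs, and which ones, are needed to steer \eqref{kdv}--\eqref{inputs} between arbitrary small states?}
\medskip

Set $\X=(L^2(0,L))^2$ and $X_T=C([0,T];\X)\cap L^2(0,T;(H^1(0,L))^2)$.

\begin{definition}
System \eqref{kdv}--\eqref{inputs} is \textbf{locally exactly controllable in time $T$ by $J$} if there is $\delta>0$ with the following property. Whenever $\|(u_0,v_0)\|_\X+\|(u_T,v_T)\|_\X\le\delta$, there are controls in the configuration $J$ for which the system has a unique solution $(u,v)\in X_T$, and $(u,v)(T)=(u_T,v_T)$. The linearization at the origin is \textbf{exactly controllable} if it has this property for states of any size.
\end{definition}

For a single KdV equation, Rosier \cite{Ro} discovered that the linearized problem can lose controllability at certain critical lengths; see also Glass and Guerrero \cite{GlG}. Cerpa, Rivas and Zhang \cite{CRZ} treated the scalar version of \eqref{inputs}. There, one right control suffices outside a countable set of lengths, and two controls suffice for every length. A complete list of results with one or two controls is known for the KdV--KdV Boussinesq system \cite{CPR}, whose waves travel in both directions.

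For \eqref{kdv} with Dirichlet--Neumann boundary conditions, Micu, Ortega and Pazoto \cite{MOP} used four controls. Cerpa and Pazoto \cite{CP} used two, for small $L$ and large $T$. Capistrano-Filho, Gallego and Pazoto \cite{CGP1,CGP2} studied further configurations of four controls, under Neumann or Dirichlet--Neumann conditions. They also stated results with one control, subject to a smallness condition involving a hidden regularity constant.

The closest work is that of Gallego, Pazoto and Rivas \cite{GPR}, on the problem \eqref{kdv}--\eqref{inputs} itself. For $b,c>0$, $a^2b<1$ and $r\ne0$, their Theorem 1.1 gives local exact controllability, for all $T$ and $L$, by each of
\begin{equation}\label{four}
\{h_0,h_1,h_2,g_1\},\quad \{h_1,g_0,g_1,g_2\},\quad \{h_0,h_1,g_0,g_1\},\quad \{h_1,h_2,g_1,g_2\}.
\end{equation}
It asserts the same for $\{h_0,h_1,g_0\}$ and $\{h_0,g_0,g_1\}$ when $C_1(1-a^2b)<c$, where $C_1$ is a hidden regularity constant. Open Problem 5.1 of \cite{GPR} asks whether three or fewer controls suffice without such a condition, and singles out $\{h_0,h_1,h_2\}$.

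Throughout the paper $a_1,a_2,r$ are arbitrary and
\begin{equation}\label{coef}
b>0,\qquad c>0,\qquad 0<a^2b<1.
\end{equation}
Unlike \cite{GPR}, we exclude $a=0$, for which the linearized system consists of two uncoupled scalar equations. Our main results are the following.

\begin{theorem}\label{thmA}
Assume \eqref{coef} and let $T,L>0$. System \eqref{kdv}--\eqref{inputs} is locally exactly controllable in time $T$ by $J$ in each of these cases:
\begin{enumerate}
\item[(i)] $J$ is one of $\{h_1,h_2,g_1\}$, $\{h_1,h_2,g_2\}$, $\{h_1,g_0,g_1\}$, $\{h_2,g_0,g_2\}$;
\item[(ii)] $J=\{h_1,g_1\}$ and $4rL^2\le\pi^2(1-a^2b)$;
\item[(iii)] $J=\{h_2,g_2\}$ and $rL^2\le\pi^2(1-a^2b)$.
\end{enumerate}
In particular, two controls suffice for every length when $r\le0$.
\end{theorem}

\begin{theorem}\label{thmB}
Assume \eqref{coef} and let $J$ contain at least two right controls. There is a set $\NN_J\subset(0,\infty)$, depending only on $J$, $a^2b$, $c$ and $r$, such that for every $T>0$ the linearized system is exactly controllable in time $T$ by $J$ if and only if $L\notin\NN_J$. If $L\notin\NN_J$, system \eqref{kdv}--\eqref{inputs} is locally exactly controllable by $J$ in every time $T>0$. Moreover:
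\begin{enumerate}
\item[(i)] $\NN_J$ has finitely many points in each bounded interval, and it is empty if $r=0$.
\item[(ii)] For $(a^2b,c)$ outside a Lebesgue null subset of $(0,1)\times(0,\infty)$, $\NN_J$ is empty for every $r$.
\item[(iii)] If $J$ has at least three elements, the exceptional set in {\rm(ii)} can be taken countable.
\item[(iv)] If $J=\{h_0,h_1,h_2\}$ or $J=\{h_1,h_2\}$, there are infinitely many pairs $(a^2b,c)$ for which $\NN_J$ is nonempty for every $r>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmC}
Assume \eqref{coef}, let $T,L>0$, and let $J$ contain at most one right control. There is a meagre linear subspace of $\X$ which contains the state at time $T$ of every solution in $X_T$ of \eqref{kdv}--\eqref{inputs}, or of its linearization, with any initial state and any controls in the configuration $J$. In particular, the system is not locally exactly controllable by $J$.
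\end{theorem}

Each set in \eqref{four} contains $\{h_1,h_2,g_1\}$ or $\{h_1,g_0,g_1\}$. So, for $a\neq0$, Theorem \ref{thmA} removes a control from every four-control statement of \cite{GPR} and answers the question raised there. Theorems \ref{thmB} and \ref{thmC} settle all configurations for almost every $(a^2b,c)$: whatever $r$, $L$ and $T$ are, local exact controllability holds if and only if at least two right controls act. Both controls may act on the same equation. Theorem \ref{thmC} applies to $\{h_0,h_1,g_0\}$ and $\{h_0,g_0,g_1\}$, so under \eqref{coef} the three-control part of \cite[Theorem 1.1]{GPR} can only hold vacuously.

We follow the scheme of Rosier \cite{Ro}, as do \cite{CRZ,GPR}: duality, compactness--uniqueness, a spectral problem, and a fixed point. Three further arguments are needed. First, a boundary layer test function shows that any two right controls observe the adjoint system up to a compact term. Second, we apply the two classical quadratic conservation laws to derivatives, primitives and other transforms of an eigenfunction. This gives Theorem \ref{thmA}. Third, the spectral problem is an overdetermined exponential system, and we bound the dimension of its solution set by the theorem of Ax \cite{Ax}. This use of Ax's theorem is borrowed from the theory of atypical intersections; see Zilber \cite{Zi}.

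Section \ref{s2} collects the well-posedness results. Section \ref{s3} proves the observability inequality and studies $\NN_J$. The three theorems are proved in Section \ref{s4}, and Section \ref{s5} lists open problems. Two explicit computations are left to the Appendix.

\section{Well-posedness}\label{s2}

Replace $u$ and $h_j$ by $\sqrt b\,u$ and $\sqrt b\,h_j$, and put
\[
\alpha=a\sqrt b,\quad \beta=1-\alpha^2,\quad
B=\begin{pmatrix}1&0\\0&c\end{pmatrix},\quad
N=\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix},\quad
R=\begin{pmatrix}0&0\\0&r\end{pmatrix},\quad M=B^{-1}N.
\]
With $U=(u,v)$ and $k_j=(h_j,g_j)$, problem \eqref{kdv}--\eqref{inputs} becomes
\begin{equation}\label{lin}
\begin{cases}
U_t+MU_{xxx}+B^{-1}RU_x=f,\qquad U(0,\cdot)=U_0,\\
U(t,0)=k_0(t),\quad U_x(t,L)=k_1(t),\quad U_{xx}(t,L)=k_2(t),
\end{cases}
\end{equation}
with $f=F(U)$. The components of $F(U)$ are linear combinations of $uu_x$, $vv_x$ and $(uv)_x$. The boundary data $k=(k_0,k_1,k_2)$ belong to
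\[
\HH=(H^{\frac13}(0,T))^2\times(L^2(0,T))^2\times(H^{-\frac13}(0,T))^2,
\]
and $\HH_J$ is the subspace where the inputs outside $J$ vanish. Smooth data with compact support in $(0,T)$ are dense in $\HH_J$. The dot denotes the bilinear product on $\C^2$, and $|\xi|_N^2=N\xi\cdot\bar\xi$, with the same notation for other positive matrices. We use the norm $\|U\|_\X^2=\int_0^L|U|_B^2\,dx$.

The matrix $M$ is symmetric and positive for the inner product given by $B$, and none of its entries is zero. It therefore has eigenvalues $0<d_1^3<d_2^3$, with real $B$-orthogonal eigenvectors $w_1,w_2$ whose components are all nonzero. Define $D=M^{1/3}$ by $Dw_j=d_jw_j$, and let $e_1,e_2$ be the standard basis.

\begin{lemma}\label{indep}
Any two of the vectors $e_1,e_2,De_1,De_2$ are linearly independent.
\end{lemma}
\begin{proof}
Testing on $w_1$ and $w_2$ gives $(d_1^2+d_1d_2+d_2^2)D=d_1d_2(d_1+d_2)I+M$. Hence the invertible matrix $D$ has no zero entry.
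\end{proof}

\subsection{Linear system}
We use the following known result.

\begin{proposition}\label{wp}
For $U_0\in\X$, $k\in\HH$ and $f\in L^1(0,T;\X)$, problem \eqref{lin} has a unique solution $U\in X_T$, and
\[
\|U\|_{X_T}\le C\big(\|U_0\|_\X+\|k\|_\HH+\|f\|_{L^1(0,T;\X)}\big).
\]
\end{proposition}

The scalar statement is \cite[Proposition 2.1]{CRZ}. The system is reduced to it in \cite[Propositions 2.2 and 2.3]{GPR}, by diagonalizing $M$ and treating $B^{-1}RU_x$ as a source; the term $f$ is added by Duhamel's formula. For smooth compactly supported data, $U$ belongs to $C([0,T];H^3)\cap C^1([0,T];\X)$. We integrate by parts for such solutions and pass to the limit.

The operator $A=-M\partial_x^3-B^{-1}R\partial_x$, on the $H^3$ functions with $U(0)=U'(L)=U''(L)=0$, generates the semigroup $S(t)$ of the homogeneous problem.

\subsection{The adjoint system}
The function $\Phi(t)=(\varphi,\psi)(t)=S(t)^*\Phi_0$ solves
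\begin{equation}\label{adj}
\begin{cases}
B\Phi_t=N\Phi_{xxx}+R\Phi_x,\\
\Phi(t,0)=\Phi_x(t,0)=0,\qquad (N\Phi_{xx}+R\Phi)(t,L)=0.
\end{cases}
\end{equation}
For $\Phi_0\in\mathcal D(A^*)$ we define the traces
\begin{equation}\label{traces}
\eta=N\Phi_{xx}|_{x=0},\qquad q=N\Phi_x|_{x=L},\qquad p=N\Phi|_{x=L}.
\end{equation}
We shall use the energy flux
\begin{equation}\label{flux}
E[\Phi]=|\Phi_x|_N^2-2\re(N\Phi_{xx}\cdot\bar\Phi)-r|\psi|^2
=3|\Phi_x|_N^2-\partial_x^2|\Phi|_N^2-r|\psi|^2 .
\end{equation}
The boundary conditions in \eqref{adj} give
\begin{equation}\label{fluxb}
E[\Phi]|_{x=0}=0,\qquad E[\Phi]|_{x=L}=\big(|\Phi_x|_N^2+r|\psi|^2\big)|_{x=L}.
\end{equation}

\begin{proposition}\label{comp}
The map $\KK_T:\Phi_0\mapsto\Phi$ is compact from $\X$ to $L^2(0,T;C([0,L])^2)$. For $\Phi_0\in\mathcal D(A^*)$,
\begin{equation}\label{energy}
\|\Phi_0\|_\X\le C\big(\|q\|_{L^2(0,T/2)}+\|\KK_T\Phi_0\|\big).
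\end{equation}
\end{proposition}
\begin{proof}
We have $\partial_t|\Phi|_B^2=-\partial_xE[\Phi]$. Integrating against $1+L-x$, as in Kato's smoothing argument \cite{Ka}, we obtain
\[
\frac d{dt}\int_0^L(1+L-x)|\Phi|_B^2\,dx+\int_0^L\big(3|\Phi_x|_N^2-r\psi^2\big)dx
=\big(2N\Phi_x\cdot\Phi-|\Phi_x|_N^2-r\psi^2\big)\big|_{x=L}.
\]
The right side is at most $C|\Phi(t,L)|^2\le\int_0^L|\Phi_x|_N^2\,dx+C'\|\Phi\|_\X^2$. Gronwall's lemma gives $\|\Phi\|_{X_T}\le C\|\Phi_0\|_\X$, and the equation then bounds $\Phi_t$ in $L^2(0,T;H^{-2})$. Since $H^1(0,L)$ embeds compactly in $C([0,L])$, the Aubin--Lions lemma \cite{Si} shows that $\KK_T$ is compact. To get \eqref{energy}, average the identity
\[
\|\Phi_0\|_\X^2=\|\Phi(t)\|_\X^2+\int_0^tE[\Phi](\tau,L)\,d\tau
\]
over $0<t<T/2$ and use \eqref{fluxb}.
\end{proof}

Let $U$ solve \eqref{lin} with $U_0=0$, $f=0$ and smooth compactly supported $k$. For $\Phi_0\in\mathcal D(A^*)$, integration by parts gives
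\begin{equation}\label{dual}
\langle U(T),\Phi_0\rangle_\X=\int_0^T\big(k_0(T-t)\cdot\eta(t)+k_1(T-t)\cdot q(t)-k_2(T-t)\cdot p(t)\big)dt .
\end{equation}
Thus the inputs are paired with the traces as follows:
\[
\begin{array}{c|cccccc}
\text{input}&h_0&g_0&h_1&g_1&h_2&g_2\\ \hline
\text{trace}&\eta_1&\eta_2&q_1&q_2&p_1&p_2\\
\text{norm of the trace}&H^{-\frac13}&H^{-\frac13}&L^2&L^2&H^{\frac13}&H^{\frac13}
\end{array}
\]
Let $\OO_T\Phi_0$ be the family of traces on $(0,T)$ paired with the elements of $J$, with these norms. By \eqref{dual} and Proposition \ref{wp}, $\OO_T$ extends to a bounded operator on $\X$. Up to signs and time reversal, it is the adjoint of
\[
\mathcal L_T:\HH_J\to\X,\qquad \mathcal L_Tk=U(T).
\]

\subsection{Nonlinear system}
Since $\|w\|_{L^\infty}^2\le C\|w\|_{L^2}\|w\|_{H^1}$, the space $X_T$ embeds in $L^4(0,T;L^\infty)$. H\"older's inequality gives
\begin{equation}\label{bil}
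\|F(U)-F(V)\|_{L^{4/3}(0,T;\X)}\le C\big(\|U\|_{X_T}+\|V\|_{X_T}\big)\|U-V\|_{X_T}.
\end{equation}
On a time interval of length $\tau$, passing from $L^{4/3}$ to $L^1$ gains a factor $\tau^{1/4}$. Applying Proposition \ref{wp} to the difference of two solutions on successive short intervals, we see that \eqref{kdv}--\eqref{inputs} has at most one solution in $X_T$ for given data.

\section{Observability Properties}\label{s3}

In this section $J$ contains at least two right controls. Consider the spectral problem
\begin{equation}\label{spec}
\begin{cases}
N\Phi'''+R\Phi'+\lambda B\Phi=0\quad\text{on }(0,L),\qquad \lambda\in\C,\quad \Phi\not\equiv0,\\
\Phi(0)=\Phi'(0)=0,\qquad (N\Phi''+R\Phi)(L)=0,\\
\text{the components of $(\eta,q,p)$ paired with $J$ vanish,}
\end{cases}
\end{equation}
where $\eta,q,p\in\C^2$ are defined by \eqref{traces}. We set
\[
\NN_J=\{L>0:\ \eqref{spec}\text{ has a solution}\}.
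\]
The change $\varphi\mapsto-\varphi$ shows that $\NN_J$ depends on $\alpha$ only through $\alpha^2=a^2b$. Every solution of \eqref{spec} satisfies
\begin{equation}\label{nonzero}
\eta\ne0,\qquad (q,p)\ne0,\qquad \lambda\ne0 .
\end{equation}
The first two claims follow from uniqueness for the Cauchy problem at $0$ and at $L$. If $\lambda=0$, then $N\Phi''+R\Phi$ is constant, which gives $\eta=0$.

\begin{proposition}\label{obs}
Let $T,L>0$. There is $C>0$ such that
\begin{equation}\label{obsineq}
\|\Phi_0\|_\X\le C\|\OO_T\Phi_0\|\qquad\text{for all }\Phi_0\in\X
\end{equation}
if and only if $L\notin\NN_J$.
\end{proposition}
\begin{proof}
If $\Phi$ solves \eqref{spec}, then $e^{-\lambda t}\Phi$ solves \eqref{adj}. So the real and imaginary parts of $\Phi$ lie in $\ker\OO_T$, and \eqref{obsineq} fails.

For the converse, note that $\OO_T\Phi_0$ includes $e_1\cdot q$ if $h_1\in J$, and $e_2\cdot q$ if $g_1\in J$. If $h_2\in J$, Lemma \ref{trace} below bounds $De_1\cdot q$ in $L^2(0,T/2)$ in terms of $\OO_T\Phi_0$ and $\KK_T\Phi_0$. If $g_2\in J$, it bounds $De_2\cdot q$ in the same way. By Lemma \ref{indep}, any two of these four quantities determine $q$. Hence \eqref{energy} and density give, for every $T>0$,
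\begin{equation}\label{weak}
\|\Phi_0\|_\X\le C_T\big(\|\OO_T\Phi_0\|+\|\KK_T\Phi_0\|\big),\qquad \Phi_0\in\X .
\end{equation}
As $\KK_T$ is compact, $\OO_T$ has closed range and a finite-dimensional kernel $\mathcal Z_T$. It remains to show that $\mathcal Z_T=\{0\}$ when $L\notin\NN_J$.

The spaces $\mathcal Z_\tau$ decrease as $\tau$ grows, so $\mathcal Z_{T_1}=\mathcal Z_{T_2}$ for some $T/2\le T_1<T_2\le T$. For $0\le t\le T_2-T_1$, translation in time gives $S(t)^*\mathcal Z_{T_2}\subset\mathcal Z_{T_1}=\mathcal Z_{T_2}$. This finite-dimensional space is thus invariant under the semigroup. It is therefore contained in $\mathcal D(A^*)$ and invariant under $A^*$. If it were nonzero, its complexification would contain an eigenvector of $A^*$, which would solve \eqref{spec}. Hence $\mathcal Z_T\subset\mathcal Z_{T_2}=\{0\}$.
\end{proof}

\begin{lemma}\label{trace}
For each $e\in\R^2$ there is $C>0$ such that, for all $\Phi_0\in\mathcal D(A^*)$,
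\[
\|De\cdot q\|_{L^2(0,T/2)}\le C\big(\|e\cdot p\|_{H^{\frac13}(0,T)}+\|\Phi\|_{L^2(0,T;\X)}\big).
\]
\end{lemma}
\begin{proof}
We test \eqref{adj} against a half-line boundary integral of the kind used in \cite{BSZ}. Let $g\in C_c^\infty(0,T/2)$ be real, and let $\hat g(\tau)=\int e^{-i\tau t}g(t)\,dt$. Put $\mu=(1+i\tau)^{1/3}$, with the principal branch, and define $Z$ on $\R\times[0,L]$ by
\[
\hat Z(\tau,x)=\mu^{-1}\hat g(\tau)\exp\big(\mu(x-L)D^{-1}\big)D^2e .
\]
For $\im\tau\le0$ we have $\re\mu\ge|\mu|/2\ge1/2$. So $\hat Z$ is holomorphic in the lower half-plane and bounded there by $C|\hat g|$. By the Paley--Wiener theorem, the smooth real function $Z$ vanishes for $t\le0$. Moreover,
\[
NZ_{xxx}=B(Z_t+Z),\qquad Z_x(t,L)=g(t)De,\qquad Z_{xx}(t,L)=\tilde g(t)e,
\]
where $\tilde g$ has Fourier transform $\mu\hat g$. Plancherel's theorem gives
\begin{equation}\label{Zb}
\|\tilde g\|_{H^{-\frac13}(\R)}+\|Z\|_{L^2(\R;H^1(0,L))}+\|Z\|_{L^2(\R;H^2(0,L/2))}\le C\|g\|_{L^2}.
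\end{equation}
For the last term we used the exponential decay in $|\mu|$ when $x\le L/2$.

Take a smooth $\zeta(t)$ equal to $1$ on $[0,T/2]$ and to $0$ near $T$, and a smooth $\chi(x)$ equal to $0$ near $0$ and to $1$ on $[L/2,L]$. Multiply \eqref{adj} by $Y=\zeta\chi Z$ and integrate by parts. Since $N\Phi_{xx}+R\Phi=0$ at $x=L$, we get
\[
\int_0^Tg\,(De\cdot q)\,dt=\int_0^T\zeta\tilde g\,(e\cdot p)\,dt+\int_0^T\!\!\int_0^L\Phi\cdot(BY_t-NY_{xxx}-RY_x)\,dx\,dt .
\]
Here
\[
BY_t-NY_{xxx}=(\zeta'-\zeta)\chi BZ-\zeta N(3\chi'Z_{xx}+3\chi''Z_x+\chi'''Z).
\]
By \eqref{Zb}, the double integral is at most $C\|g\|_{L^2}\|\Phi\|_{L^2(0,T;\X)}$ in absolute value. Extension by zero is bounded from $H^{1/3}(0,T)$ to $H^{1/3}(\R)$, so the other term on the right is bounded by $C\|g\|_{L^2}\|e\cdot p\|_{H^{1/3}(0,T)}$. Taking the supremum over $\|g\|_{L^2}\le1$ proves the lemma.
\end{proof}

\subsection{Case A: the configurations of Theorem \ref{thmA}}

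\begin{proposition}\label{caseA}
In each case of Theorem \ref{thmA}, $L\notin\NN_J$.
\end{proposition}
\begin{proof}
Suppose that $(\lambda,\Phi)$ solves \eqref{spec}, and put $\sigma=2\re\lambda$. In every case $J$ contains $\{h_1,g_1\}$ or $\{h_2,g_2\}$, so
\begin{equation}\label{either}
\Phi'(L)=0\qquad\text{or}\qquad\Phi(L)=0 .
\end{equation}
Let $\mathcal S$ be the space of all solutions $\Psi=(\Psi_1,\Psi_2)$ of the differential equation in \eqref{spec}, with no boundary conditions. As $\lambda\neq0$, differentiation is a bijection of $\mathcal S$, with inverse
\[
\partial^{-1}\Psi=-\lambda^{-1}B^{-1}(N\Psi''+R\Psi).
\]
Besides \eqref{flux}, we use the Hamiltonian flux
\[
H[\Psi]=|N\Psi''+R\Psi|_{B^{-1}}^2+2\re\big(\lambda N\Psi\cdot\overline{\Psi'}\big).
\]
Differentiating $E[\Psi]$ and $H[\Psi]$, we find for every $\Psi\in\mathcal S$
\begin{align}
\sigma\|\Psi\|_\X^2&=E[\Psi](L)-E[\Psi](0),\label{idE}\\
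\sigma\int_0^L\big(|\Psi'|_N^2-r|\Psi_2|^2\big)dx&=H[\Psi](L)-H[\Psi](0).\label{idH}
\end{align}

\smallskip\noindent\textbf{Step 1: $\sigma>0$, and cases (ii) and (iii).}
Take $\Psi=\Phi$ in both identities. By \eqref{fluxb} and \eqref{either},
\begin{align}
\sigma\|\Phi\|_\X^2&=|\Phi'(L)|_N^2+r|\psi(L)|^2,\label{a1}\\
\sigma\int_0^L\big(|\Phi'|_N^2-r|\psi|^2\big)dx&=-|\eta|_{B^{-1}}^2<0 .\label{a2}
\end{align}
If $\Phi(L)=0$, then $\Phi'(L)\ne0$ and \eqref{a1} gives $\sigma>0$. If $\Phi'(L)=0$, then \eqref{idH} with $\Psi=\Phi'$ gives
\[
\sigma\int_0^L\big(|\Phi''|_N^2-r|\psi'|^2\big)dx=|\lambda|^2|\Phi(L)|_B^2>0 .
\]
For $r\le0$ this is incompatible with \eqref{a2}. So $r>0$, and \eqref{a1} gives $\sigma\ge0$, while \eqref{a2} gives $\sigma\ne0$. Thus $\sigma>0$ in both cases.

Since $|\xi|_N^2=|\xi_1+\alpha\xi_2|^2+\beta|\xi_2|^2$, inequality \eqref{a2} yields $\beta\|\psi'\|_{L^2}^2<r\|\psi\|_{L^2}^2$. As $\psi(0)=0$, Poincar\'e's inequality gives $4rL^2>\pi^2\beta$. If also $\psi(L)=0$, it gives $rL^2>\pi^2\beta$. This proves cases (ii) and (iii).

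\smallskip\noindent\textbf{Step 2: $J=\{h_1,g_0,g_1\}$ or $\{h_2,g_0,g_2\}$.}
Let $V=\partial^{-1}\Phi$. Then $V(L)=0$ and $V(0)=-\lambda^{-1}B^{-1}\eta$. Since $\eta_2=0$, the second component of $V(0)$ is zero.

If $\Phi(L)=0$, then $V'(L)=V'(0)=V''(0)=0$. So $E[V]$ vanishes at both endpoints, and $\sigma\|V\|_\X^2=0$.

If $\Phi'(L)=0$, then $W=\partial^{-1}V=-\lambda^{-1}B^{-1}(N\Phi'+RV)$ vanishes at both endpoints, and $W'(L)=0$. So $\sigma\|W\|_\X^2=-|V(0)|_N^2\le0$.

Both conclusions contradict $\sigma>0$.

\smallskip\noindent\textbf{Step 3: $J=\{h_1,h_2,g_1\}$ or $\{h_1,h_2,g_2\}$.}
Put $y=\varphi+\alpha\psi$ and $Q=\beta\partial^3+r\partial+(c+\alpha^2)\lambda$. The differential equation reads
\begin{equation}\label{ypsi}
y'''+\lambda y=\alpha\lambda\psi,\qquad Q\psi=\alpha\lambda y,
\end{equation}
and the first of these says that $y'''=-\lambda\varphi$. The boundary conditions and $p_1=q_1=0$ give
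\begin{equation}\label{atL}
y=y'=y''=0,\qquad \beta\psi''+r\psi=0\qquad\text{at }x=L .
\end{equation}
Consider $\tilde\Phi=Q\Phi\in\mathcal S$. The corresponding functions
\[
\tilde\psi=\alpha\lambda y,\qquad \tilde y=Qy=-\beta\lambda\varphi+ry'+(c+\alpha^2)\lambda y
\]
also satisfy \eqref{ypsi}. We have $\tilde\Phi\not\equiv0$, because $y\equiv0$ would force $\psi\equiv0$. Hence $\tilde\Phi'\not\equiv0$. In these variables,
\[
E[\tilde\Phi']=|\tilde y''|^2+\beta|\tilde\psi''|^2
-2\re\big(\tilde y'''\,\overline{\tilde y'}+\beta\tilde\psi'''\,\overline{\tilde\psi'}\big)-r|\tilde\psi'|^2 .
\]
At $x=0$ we have $\tilde y=\tilde\psi=\tilde\psi'=0$, and then $\tilde y'''=0$ by \eqref{ypsi}. So $E[\tilde\Phi'](0)\ge0$. At $x=L$, \eqref{atL} gives $\tilde\psi=\tilde\psi'=\tilde\psi''=0$ and
\begin{gather*}
\tilde y'=-\beta\lambda\varphi',\qquad \tilde y'''=-\lambda\tilde y=\beta\lambda^2\varphi,\\
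\tilde y''=-\lambda(\beta\varphi''+r\varphi)=\alpha\lambda(\beta\psi''+r\psi)=0 .
\end{gather*}
By \eqref{either}, one of $\tilde y'(L)$ and $\tilde y'''(L)$ is zero, so $E[\tilde\Phi'](L)=0$. Now \eqref{idE} gives $\sigma\|\tilde\Phi'\|_\X^2\le0$, a contradiction.
\end{proof}

\subsection{Case B: any two right controls}

\begin{proposition}\label{caseB}
The sets $\NN_J$ have properties {\rm(i)--(iv)} of Theorem \ref{thmB}.
\end{proposition}

We first put \eqref{spec} in algebraic form. Let
\begin{align*}
P(s)&=\det(s^3N+sR+\lambda B)=(s^3+\lambda)(s^3+rs+c\lambda)-\alpha^2s^6\\
&=\beta s^6+rs^4+(1+c)\lambda s^3+r\lambda s+c\lambda^2,
\end{align*}
and let $\nn(s)=(\alpha s^3,-s^3-\lambda)$. If $P(s)=0$, then $\nn(s)$ is in the kernel of the symmetric matrix $s^3N+sR+\lambda B$. Differentiation then shows that
\begin{equation}\label{const}
e^{-sx}\,\nn(s)\cdot\big(N\Phi''+R\Phi+sN\Phi'+s^2N\Phi\big)\quad\text{is independent of }x
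\end{equation}
for every solution $\Phi$ of the differential equation. So a solution of \eqref{spec} satisfies
\begin{equation}\label{expo}
e^{sL}\,\nn(s)\cdot\eta=s\,\nn(s)\cdot q+s^2\,\nn(s)\cdot p\qquad\text{at every root $s$ of $P$}.
\end{equation}
This is the form taken here by the Paley--Wiener condition of \cite{Ro,GPR}.

Rescaling $x$ replaces $(L,r,\lambda)$ by $(1,rL^2,\lambda L^3)$. In the next two lemmas we therefore take $L=1$, and we allow complex parameters. Define
\[
\Sigma_J=\{(\alpha,c,r,\lambda)\in\C^4:\ \alpha^2\ne1,\ \eqref{spec}\text{ has a solution with }L=1\}.
\]
A solution of the differential equation with $\Phi(0)=\Phi'(0)=0$ is determined by $\eta\in\C^2$. The remaining conditions are linear equations in $\eta$ whose coefficients are holomorphic in the parameters. Thus $\Sigma_J$ is defined by the vanishing of $2\times2$ minors, and it is a closed analytic subset of $\{\alpha^2\ne1\}$. Both \eqref{nonzero} and \eqref{expo} remain valid on it.

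\begin{lemma}\label{discrete}
Fix real $\alpha,c$ with $0<\alpha^2<1$ and $c>0$. The set of $r\in\C$ such that $(\alpha,c,r,\lambda)\in\Sigma_J$ for some $\lambda$ is closed and discrete, and it does not contain $0$.
\end{lemma}
\begin{proof}
We claim that $\lambda$ stays bounded when $r$ does. Otherwise there are solutions with $r_n$ bounded, $t_n=|\lambda_n|^{1/3}\to\infty$ and $\lambda_n/t_n^3\to\lambda_*$. Denote their traces by $\eta^n,q^n,p^n$. By \eqref{nonzero}, after normalizing and taking a subsequence, $(t_nq^n,t_n^2p^n)\to(q^*,p^*)\ne0$.

The polynomials $t_n^{-6}P(t_nz)$ converge to $c(d_1^3z^3+\lambda_*)(d_2^3z^3+\lambda_*)$. So, for each cube root $\kappa$ of $-\lambda_*$ and each $j=1,2$, there are roots $s_n$ of $P$ with $s_n/t_n\to\kappa/d_j$. The vectors $t_n^{-3}\nn(s_n)$ converge to a nonzero element of $\ker(M-d_j^3I)$, that is, to a nonzero multiple of $w_j$.

Divide \eqref{expo} by $t_n^3$; its right side is then bounded. Choosing $\kappa$ with $\re\kappa>0$ and using both values of $j$, we get $\eta^n\to0$. Choosing next $\kappa$ with $\re\kappa<0$, we get $w_j\cdot(d_jq^*+\kappa p^*)=0$ for $j=1,2$. Equivalently,
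\[
De\cdot q^*=-\kappa\,e\cdot p^*\qquad\text{for all }e\in\R^2 .
\]
At least two of $q_1^*,q_2^*,p_1^*,p_2^*$ vanish. Lemma \ref{indep} gives $q^*=0$, and then $p^*=0$. This contradiction proves the claim.

The projection $(r,\lambda)\mapsto r$ is therefore proper on the analytic set $\{(r,\lambda):(\alpha,c,r,\lambda)\in\Sigma_J\}$. By Remmert's theorem, the image of an analytic set under a proper holomorphic map is analytic \cite{Ch}. So the image is either $\C$ or a closed discrete set. By Lemma \ref{rzero} in the Appendix, it does not contain $0$.
\end{proof}

For the next lemma we need the following case of \cite[Theorem 3]{Ax}.

\medskip\noindent\textbf{Ax's theorem.}
\emph{Let $t_1,\dots,t_m$ be holomorphic functions on a polydisc, such that no nontrivial rational linear combination of them is constant. Let $\ell$ be the generic rank of their Jacobian matrix. Then}
\[
\trdeg_\C\C(t_1,\dots,t_m,e^{t_1},\dots,e^{t_m})\ge m+\ell .
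\]

\begin{lemma}\label{dimension}
Let $\Omega=\{\alpha(1-\alpha^2)cr\lambda\ne0\}\subset\C^4$. If $J$ has two elements, then $\Sigma_J\cap\Omega$ has complex dimension at most one. If $J$ has three elements, then $\Sigma_J\cap\Omega$ is discrete.
\end{lemma}
\begin{proof}
We start with three facts which hold on $\Omega$.
\begin{enumerate}
\item[(a)] Every root $s$ of $P$ satisfies $s\ne0$ and $s^3+\lambda\ne0$. The equation $P(s)=0$ then expresses $s$ as a function of $s^3$. So distinct roots have distinct cubes, and their vectors $\nn(s)$ are linearly independent.
\item[(b)] Let $\Pi_i$ be the $i$th elementary symmetric polynomial. The vector $\mathbf s=(s_1,\dots,s_6)$ of roots of $P$ satisfies $\Pi_1(\mathbf s)=\Pi_4(\mathbf s)=0$.
\item[(c)] If $P/\beta=s^6+A_4s^4+A_3s^3+A_1s+A_0$, then
\begin{equation}\label{recover}
\lambda=\frac{A_1}{A_4},\qquad \frac1\beta=\frac{A_3}{\lambda}-\frac{A_0}{\lambda^2},\qquad c=\frac{\beta A_0}{\lambda^2},\qquad r=\beta A_4 .
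\end{equation}
\end{enumerate}

Put $\ell=4-|J|\in\{1,2\}$, and suppose that $\Sigma_J\cap\Omega$ has dimension at least $\ell$. Then it contains an embedded polydisc $\Delta$ of dimension $\ell$. Shrink $\Delta$ around a point where both the number of distinct roots of $P$ and the rank of the linear system for $\eta$ are maximal. Then $s_1,\dots,s_6$, repeated according to multiplicity, are holomorphic on $\Delta$. We can also choose solutions of \eqref{spec} whose traces $(\eta,q,p)$ are holomorphic on $\Delta$. By (c), the map $\mathbf s$ has rank $\ell$.

We work in the field of meromorphic functions on $\Delta$. Its subfield $K=\C(s_1,\dots,s_6,\alpha)$ contains $c,r,\lambda$ and is algebraic over $\C(s_1,\dots,s_6)$. Let $\xi$ be the vector of the $\ell+2$ components of $(\eta,q,p)$ which are not paired with $J$. They form a left group, coming from $\eta$, and a right group, coming from $(q,p)$. Each group has one or two elements. Relation \eqref{expo} becomes
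\begin{equation}\label{FG}
e^{s_j}G_j(\xi)=F_j(\xi),\qquad j=1,\dots,6,
\end{equation}
where $G_j$ is a linear form in the left group and $F_j$ is a linear form in the right group. By (a), all their coefficients are nonzero elements of $K$.

\smallskip\noindent\textbf{Step 1: $\trdeg_KK(e^{s_1},\dots,e^{s_6})\le\ell$.}
Suppose first that no $G_j(\xi)$ vanishes identically. Then each $e^{s_j}$ is a rational function over $K$ of the ratios of the components of $\xi$. Since $\sum s_j=0$, the point $[\xi]\in\mathbb P^{\ell+1}$ satisfies $\prod F_j=\prod G_j$. This equation is nontrivial, because its two sides involve different variables. The bound follows.

Suppose now that $G_i(\xi)\equiv0$ for some $i$. Then $F_i(\xi)\equiv0$ as well. By \eqref{nonzero}, each group must have two elements, so $\ell=2$, and the ratio within each group belongs to $K$. Let $\omega$ be the ratio of a right component to a left one. If $s_j\not\equiv s_i$, then $G_j(\xi)\not\equiv0$ by (a), and so $e^{s_j}\in K(\omega)$. All the exponentials thus belong to $K(\omega,e^{s_i})$, and the bound holds again.

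\smallskip\noindent\textbf{Step 2: application of Ax's theorem.}
Choose $t_1,\dots,t_m$ among the $s_j$ to form a basis of their rational span modulo constants. Then
\[
\mathbf s=\mathbf s^0+t_1v^1+\dots+t_mv^m,
\]
with $\mathbf s^0\in\C^6$ and linearly independent $v^1,\dots,v^m\in\Q^6$. The map $(t_1,\dots,t_m)$ has rank $\ell$, so $m\ge\ell$. Ax's theorem and Step 1 give $\trdeg_\C K\ge m$. Hence $t_1,\dots,t_m$ are algebraically independent over $\C$. By (b), $\Pi_1$ and $\Pi_4$ vanish on the whole affine space $\mathbf s^0+\sum\C v^i$. Taking terms of highest degree, they also vanish on $\mathcal V=\sum\R v^i$.

\smallskip\noindent\textbf{Step 3: the case $m\ge2$.}
The odd function $\Pi_3$ vanishes at some point $v$ of the connected set $\mathcal V\setminus\{0\}$. The polynomial $\prod(z-v_j)$ has only real roots, and its second derivative has a multiple root at $0$. By Rolle's theorem, a multiple root of the derivative of a polynomial with only real roots is a root of that polynomial. Using this twice, we find that at least four of the $v_j$ vanish. After reordering and scaling, $v=(1,-1,0,0,0,0)$.

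Fix a point of $\Delta$, and let $\Pi_i'$ be the elementary symmetric polynomials of $s_3,\dots,s_6$. As $s_1+s_2=-\Pi_1'$, we have for all $\tau\in\C$
\[
0=\Pi_4(\mathbf s+\tau v)=(s_1+\tau)(s_2-\tau)\Pi_2'-\Pi_1'\Pi_3'+\Pi_4' .
\]
So $\Pi_2'=0$ and $\Pi_4'=\Pi_1'\Pi_3'$, that is,
\[
\prod_{j=3}^6(z-s_j)=(z-\Pi_1')(z^3-\Pi_3').
\]
The roots are nonzero, so $P$ has three distinct roots with the same cube. This contradicts (a).

\smallskip\noindent\textbf{Step 4: the case $m=\ell=1$.}
Write $\mathbf s=\mathbf s^0+tv$ with $v\in\Z^6\setminus\{0\}$ and $t$ nonconstant. The field $K$ is algebraic over $\C(t)$, so $z=e^t$ is transcendental over $K$ by Ax's theorem. One of the two groups has a single element, which is nonzero by \eqref{nonzero}. Divide \eqref{FG} by it. After replacing $(t,v)$ by $(-t,-v)$ if necessary, we find $\gamma_j\in K\setminus\{0\}$ such that $(\gamma_jz^{v_j})_j$ is a combination, with meromorphic coefficients, of two vectors of $K^6$.

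Every $K$-linear form which annihilates these two vectors annihilates $(\gamma_jz^{v_j})_j$. Separating the powers of $z$, it annihilates $(\gamma_j\mathbf 1_{\{v_j=\nu\}})_j$ for each value $\nu$ taken by the $v_j$. These last vectors are linearly independent, and they lie in the $K$-span of two vectors. So the $v_j$ take at most two values. Since $\Pi_1(v)=0$, up to order and scaling $v$ is one of
\[
(5,-1,-1,-1,-1,-1),\qquad(2,2,-1,-1,-1,-1),\qquad(1,1,1,-1,-1,-1).
\]
The values of $\Pi_4$ at these points are $-45$, $9$ and $3$. This contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{caseB}]
By scaling, $L\in\NN_J$ if and only if $(\alpha,c,rL^2,\lambda)\in\Sigma_J$ for some $\lambda$. So (i) follows from Lemma \ref{discrete}. That lemma and \eqref{nonzero} also show that every such point lies in $\Omega$.

Enlarging $J$ can only shrink $\NN_J$. We may therefore assume that $|J|=2$ in (ii) and $|J|=3$ in (iii). Then (iii) follows from Lemma \ref{dimension}, since a discrete set is countable.

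For (ii), the set $\Sigma_J\cap\Omega$ is a countable union of points and embedded holomorphic discs. On each disc, $\alpha$ is either constant or has countable fibres. So, for all but countably many $\alpha$, only countably many $c$ occur. The projection of $\Sigma_J\cap\Omega$ to the variables $(\alpha,c)$ is $\sigma$-compact, hence measurable, and by Fubini's theorem it meets $\R^2$ in a null set. The same is true in the variables $(\alpha^2,c)$.

Finally, (iv) follows from Lemma \ref{example} in the Appendix and scaling.
\end{proof}

\section{Exact Controllability}\label{s4}

\subsection{Linear system}

\begin{proposition}\label{linctrl}
Let $T>0$ and let $J$ contain at least two right controls. System \eqref{lin} with $f=0$ is exactly controllable in time $T$ by $J$ if and only if $L\notin\NN_J$. In that case $\mathcal L_T$ has a bounded right inverse $\mathcal G:\X\to\HH_J$.
\end{proposition}
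\begin{proof}
Since $U(T)=S(T)U_0+\mathcal L_Tk$, exact controllability means that $\mathcal L_T$ is onto. A bounded operator between Hilbert spaces is onto if and only if its adjoint is bounded below, and it then has a bounded right inverse. By \eqref{dual}, this condition is \eqref{obsineq}. Now apply Proposition \ref{obs}.
\end{proof}

\subsection{Nonlinear system}

\begin{proof}[\textbf{Proof of Theorems \ref{thmA} and \ref{thmB}}]
In view of Propositions \ref{caseA}, \ref{caseB} and \ref{linctrl}, it remains to prove local exact controllability when $L\notin\NN_J$. Let $\|U_0\|_\X+\|U_T\|_\X\le\delta$. For $V\in X_T$, let $\Gamma V$ be the solution of \eqref{lin} with initial state $U_0$, source $F(V)$ and control
\[
k=\mathcal G\Big(U_T-S(T)U_0-\int_0^TS(T-t)F(V)(t)\,dt\Big)\in\HH_J .
\]
Then $(\Gamma V)(T)=U_T$. By Proposition \ref{wp} and \eqref{bil}, there is $C_0>0$ such that
\begin{gather*}
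\|\Gamma V\|_{X_T}\le C_0\big(\delta+\|V\|_{X_T}^2\big),\\
\|\Gamma V-\Gamma W\|_{X_T}\le C_0\big(\|V\|_{X_T}+\|W\|_{X_T}\big)\|V-W\|_{X_T}.
\end{gather*}
For $\delta=1/(8C_0^2)$, the map $\Gamma$ is a contraction of the closed ball of radius $2C_0\delta$ in $X_T$. Its fixed point solves \eqref{kdv}--\eqref{inputs} and joins $U_0$ to $U_T$. Uniqueness for these controls was shown after \eqref{bil}.
\end{proof}

\subsection{Fewer than two right controls}
After a different dilation of $x$ in each eigendirection of $M$, the two modes solve the same Airy equation. A single right control does not act on one of their linear combinations, and that combination is smoothed near $x=L$.

\begin{proof}[\textbf{Proof of Theorem \ref{thmC}}]
There are $i,m\in\{1,2\}$ such that every $k\in\HH_J$ has $k_m$ parallel to $e_i$ and $k_{3-m}=0$. Let $\mathcal B=\X\times\HH_J\times L^{4/3}(0,T;\X)$. For $(U_0,k,f)\in\mathcal B$, let $U$ solve \eqref{lin} with $R$ replaced by $0$, and put $\Lambda(U_0,k,f)=U(T)$. By Proposition \ref{wp}, $\Lambda:\mathcal B\to\X$ is bounded.

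By \eqref{bil}, every solution in $X_T$ of the nonlinear system is of this form, with $f=F(U)-B^{-1}RU_x$. The same holds for the linearized system, with $f=-B^{-1}RU_x$. By the open mapping theorem, the range of $\Lambda$ is either $\X$ or meagre. So it suffices to show that $\Lambda$ is not onto.

Choose $\nu\in\R^2\setminus\{0\}$ with $\nu\cdot D^me_i=0$, and let $l=L/d_2$. For $V=V_1w_1+V_2w_2\in\X$, define
\[
(\Theta V)(y)=\sum_{j=1}^2(\nu\cdot w_j)\,V_j(L+d_jy),\qquad -l<y<0 .
\]
For smooth compactly supported data, $\theta=\Theta U$ satisfies
\[
\theta_t+\theta_{yyy}=\Theta f,\qquad \partial_y^n\theta(t,0)=\nu\cdot D^nk_n(t)=0\quad(n=1,2).
\]
Let $\chi(y)$ be smooth and nondecreasing, equal to $0$ near $-l$ and to $1$ on $[-l/2,0]$. Multiplying by $2t\chi\theta$ and integrating over $(0,T)\times(-l,0)$, we obtain
\[
T\int\chi\,\theta(T)^2\,dy+3\iint t\chi'\theta_y^2=\iint(\chi+t\chi''')\theta^2+2\iint t\chi\,\theta\,\Theta f .
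\]
Let $\Theta_0V$ be the restriction of $\Theta V$ to $(-l/2,0)$. It follows that
\begin{equation}\label{smooth}
\|\Theta_0U(T)\|_{L^2}^2\le C\|U\|_{L^4(0,T;\X)}\big(\|U\|_{L^4(0,T;\X)}+\|f\|_{L^{4/3}(0,T;\X)}\big).
\end{equation}
By density, this holds on all of $\mathcal B$.

For data in a bounded subset of $\mathcal B$, $U$ is bounded in $X_T$ and $U_t$ is bounded in $L^{4/3}(0,T;H^{-2})$. By the Aubin--Lions lemma these solutions form a relatively compact subset of $L^2(0,T;\X)$. They are bounded in $L^\infty(0,T;\X)$, so they are also relatively compact in $L^4(0,T;\X)$. Applying \eqref{smooth} to differences, we see that $\Theta_0\Lambda$ is compact.

On the other hand, $\Theta_0$ maps $\X$ onto $L^2(-l/2,0)$, since some $\nu\cdot w_j$ is nonzero. A compact operator cannot map a Banach space onto an infinite-dimensional one. Hence $\Lambda$ is not onto.
\end{proof}

\section{Open Problems}\label{s5}

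\begin{open}
Sixteen configurations of three controls contain at least two right controls. Four of them never have critical lengths, by Proposition \ref{caseA}, whereas $\{h_0,h_1,h_2\}$ sometimes does. For which of the others is the countable exceptional set of Theorem \ref{thmB}(iii) empty?
\end{open}

\begin{open}
For $L\in\NN_J$ we have shown only that the linearized system is not controllable. Can the quadratic terms restore local exact controllability at these lengths?
\end{open}

\begin{open}
Theorem \ref{thmC} does not exclude null controllability. For which coefficients, lengths and times can a single input in \eqref{inputs} steer every small state to zero?
\end{open}

\appendix
\section{Proof of Two Auxiliary Results}

\begin{lemma}\label{rzero}
Let $0<\alpha^2<1$, $c>0$, $r=0$ and $L=1$. If $J$ contains at least two right controls, then \eqref{spec} has no solution.
\end{lemma}
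\begin{proof}
Let $f_j(x)=\sum_{n\ge0}(-1)^nx^{3n+j}/(3n+j)!$ for $j=0,1,2$. Then $f_2'=f_1$, $f_1'=f_0$ and $f_0'=-f_2$. With $\vartheta=\sqrt3\,x/2$ and $\varepsilon=e^{-3x/2}$,
\begin{gather*}
3e^{-x/2}f_0=2\cos\vartheta+\varepsilon,\\
3e^{-x/2}f_1=\sqrt3\sin\vartheta+\cos\vartheta-\varepsilon,\qquad
3e^{-x/2}f_2=\sqrt3\sin\vartheta-\cos\vartheta+\varepsilon .
\end{gather*}
Let $x>0$ be a zero of $f_0$. Then $\cos\vartheta=-\varepsilon/2<0$, so $x>1.8$. Hence $\varepsilon<0.07$, $x\varepsilon<0.13$ and $|\sin\vartheta|>0.999$. It follows that $f_2(x)\ne0$, and that
\[
\varrho(x):=\frac{xf_1(x)}{f_2(x)}=x\,\frac{\sqrt3\sin\vartheta-\frac32\varepsilon}{\sqrt3\sin\vartheta+\frac32\varepsilon}
\qquad\text{satisfies}\qquad |\varrho(x)-x|\le\frac{3x\varepsilon}{1.6}<\frac14 .
\]
On $[x,x+\frac12]$ we have $|\sin\vartheta|>\frac12$, so $2\cos\vartheta+\varepsilon$ is strictly monotone there. Distinct positive zeros of $f_0$ are thus more than $\frac12$ apart. Hence $\varrho$ is positive and injective on the set of these zeros.

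Now let $\Phi$ solve \eqref{spec}. Diagonalizing $M$ gives
\[
\Phi(x)=\sum_{j=1}^2C_jf_2(x_jx)w_j,\qquad x_j^3=\lambda/d_j^3,\qquad C_jf_0(x_j)=0 .
\]
By a theorem of P\'olya \cite{Po}, all zeros of $\sum z^n/(3n)!$ are real and negative. So $\lambda>0$, and we may take $x_1>x_2>0$. Put $p^j=C_jf_2(x_j)d_j^3Bw_j$.

If only one $C_j$ is nonzero, then $p=p^j$ and $q=\varrho(x_j)p^j$. None of $p_1,p_2,q_1,q_2$ vanishes, which is a contradiction.

If both are nonzero, then $p=p^1+p^2$ and $q=\varrho(x_1)p^1+\varrho(x_2)p^2$. Let $\tau_i=-p^1_i/p^2_i$ for $i=1,2$. Since $w_1$ and $w_2$ are $B$-orthogonal, the product of their four components is negative, so $\tau_1/\tau_2<0$. Now $p_i=0$ means that $\tau_i=1$, and $q_i=0$ means that $\tau_i=\varrho(x_2)/\varrho(x_1)$, a positive number different from $1$. At most one of these four conditions can hold, which is again a contradiction.
\end{proof}

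\begin{lemma}\label{example}
Let $J=\{h_0,h_1,h_2\}$. For every large $L$ there are $\alpha\in(0,1)$, $c>0$ and $r>0$ for which $L\in\NN_J$, and $(\alpha^2,c,r)\to(5/11,\,0,\,144/11)$ as $L\to\infty$.
\end{lemma}
\begin{proof}
For real $\mu,\nu$ with $|\mu-1|\le\frac1{10}$ and $|\nu+4|\le\frac1{10}$, consider the equation
\begin{equation}\label{trans}
e^{L(s-\mu)}=s(\nu-s).
\end{equation}
On the discs of radius $\frac12$ about $0$ and $\nu$, the left side tends to zero uniformly as $L\to\infty$. By Rouch\'e's theorem, for large $L$ each of these discs contains exactly one root. Both roots are real by symmetry, and they are negative because $s(\nu-s)>0$.

Let $y\in\{\sqrt{11},\sqrt{23}\}$. In the disc of radius $\frac12$ about $\mu+iy$, Rouch\'e's theorem gives exactly one solution of
\[
s=\mu+\frac{2\pi i}{L}\Big\lfloor\frac{Ly}{2\pi}\Big\rfloor+\frac{\log s+\log(\nu-s)}{L},
\]
with principal logarithms. This number and its conjugate solve \eqref{trans}. We have obtained six distinct roots $s_1,\dots,s_6$ of \eqref{trans}. They are continuous in $(\mu,\nu)$ and converge uniformly to $0$, $\nu$, $\mu\pm i\sqrt{11}$ and $\mu\pm i\sqrt{23}$.

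The real map $(\mu,\nu)\mapsto(\Pi_1(\mathbf s),\Pi_4(\mathbf s))$ therefore converges uniformly to
\[
\big(4\mu+\nu,\ (\mu^2+11)(\mu^2+23)+4\mu\nu(\mu^2+17)\big).
\]
This limit vanishes at $(1,-4)$, where its Jacobian determinant is $536$. By the stability of the Brouwer degree, for large $L$ we can choose $(\mu,\nu)$, tending to $(1,-4)$, such that $\Pi_1(\mathbf s)=\Pi_4(\mathbf s)=0$. Then
\[
\prod_{j=1}^6(s-s_j)=s^6+A_4s^4+A_3s^3+A_1s+A_0
\]
has real coefficients and $A_0>0$. It converges to
\[
s(s+4)(s^2-2s+12)(s^2-2s+24)=s^6+24s^4+88s^3+1152s .
\]
Define $\lambda,\beta,c,r$ by \eqref{recover}, and let $\alpha=\sqrt{1-\beta}$. Then $\lambda\to48$, $\beta\to6/11$, $r\to144/11$, and $c\to0$ with $c>0$. The $s_j$ are the roots of the corresponding polynomial $P$.

Put $\eta=(0,e^{-L\mu})$, $q=(0,\nu)$ and $p=(0,-1)$. By \eqref{trans}, these vectors satisfy \eqref{expo} at all six roots. Let $\Phi$ solve the differential equation in \eqref{spec} with $\Phi(0)=\Phi'(0)=0$ and $N\Phi''(0)=\eta$. By \eqref{const}, the nonzero linear forms
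\[
(X_0,X_1,X_2)\mapsto\nn(s_j)\cdot(X_2+s_jX_1+s_j^2X_0),\qquad j=1,\dots,6,
\]
are left eigenvectors, with distinct eigenvalues $s_j$, of the first-order system satisfied by $X=(N\Phi,N\Phi',N\Phi''+R\Phi)$. They are therefore linearly independent. By \eqref{const} and \eqref{expo}, they take the same values at $X(L)$ and at $(p,q,0)$. Hence $X(L)=(p,q,0)$, and $\Phi$ solves \eqref{spec}.
\end{proof}

\end{document}
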